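# Optimal swap rules for Metropolis-coupled MCMC on dense temperature ladders

Claude

*Autonomous unpublished manuscript*

## 1 Algorithm

We wish to sample a $d$-dimensional density $\pi$ whose modes are too far apart for one Markov chain to travel between them. Metropolis-coupled MCMC ($MC^3$, or parallel tempering) runs chains on flattened versions of $\pi$ and lets them exchange states. For iid targets, Atchadé et al. (2011) [2] showed that the expected squared jumping distance (ESJD) of a swap between two fixed temperatures is largest at acceptance rate 0.234. The algorithms $RMC^3$ and $RTMC^3$ of [1] draw the spacing from a half-normal law, and Theorem 1 of [1] gives the optimal acceptance rate 0.439 for that family. Syed et al. (2022) [3] analysed the non-reversible even–odd scheme, and Roberts and Rosenthal (2025) [4] showed that, when tuned, it is 42% more efficient than $MC^3$.

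All of these rules choose their pairs without looking at the states. Here we optimize over every exact swap rule. For high-dimensional targets whose log-density has vanishing skewness, iid targets included, we give an explicit rule that is asymptotically optimal on a dense ladder. Its spacings are again half-normal, but its acceptance rate tends to 1. Its ESJD per replica is about six times that of the best $MC^3$ and more than ten times that of [1].

Let $V=-\log\pi$ be the energy, defined on the support of $\pi$ and assumed non-constant. Suppose that $\psi(\beta)=\log\int e^{-\beta V(x)}dx$ is finite on an open interval containing $[\beta_{\min},1]$, and put $\pi_\beta=e^{-\beta V-\psi(\beta)}$. A *ladder* is a sequence $1=\beta_0\ge\beta_1\ge\dots\ge\beta_N=\beta_{\min}$. Rung $j$ holds a state $x_j$, and the joint target is $\Pi=\bigotimes_j\pi_{\beta_j}$. A state followed through the swaps is a *replica*. Each iteration has two phases.

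- Local step
- Swap step

In the **local step**, each $x_j$ is updated by any $\pi_{\beta_j}$-invariant kernel, for example random walk Metropolis as in $RMC^3$ or additive TMCMC as in $RTMC^3$.

In the **swap step**, a *swap rule* inspects $x=(x_0,\dots,x_N)$ and an auxiliary variable $\xi$. It returns, possibly at random, a permutation $s$ and a new value $\xi'$, and $x_j$ is moved to rung $s(j)$. The rule is *exact* if it preserves $\Pi\otimes\rho$, where $\rho$ is the law of $\xi$. This class contains fixed and random spacings, the even–odd scheme (with $\xi$ the parity), and Gibbs sampling of the whole permutation. The basic move exchanges the states at rungs $i$ and $j$ with probability

$$\min\left(1,\ e^{(\beta_i-\beta_j)(V(x_i)-V(x_j))}\right).\tag{1}$$

We propose the following **reflection rule**, which has one even parameter $k$.

1. Sort the replicas by energy, breaking ties at random, and cut the list into consecutive blocks of size $k$. The fewer than $k$ replicas left over do not move.
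2. Within each block, sort by rung and pair the $n$th coldest replica with the $n$th hottest.
3. Swap the pairs independently, each with probability (1).

The rule needs no normalizing constants and no extra evaluations of $\pi$. Pairing states of similar energy goes back to the equi-energy sampler of Kou et al. (2006) [5]. It was brought to parallel tempering by Baragatti et al. (2013) [6] and by Łącki and Miasojedow (2016) [7], whose algorithms are the closest to ours. Reversing ranks is the idea of Neal's (1998) ordered overrelaxation [8]. What is new here is their combination and the proof of its optimality.

To compare rules we need a scale for temperature. Let $\sigma^2(\beta)$ be the variance of $V$ under $\pi_\beta$, and define

$$u(\beta)=\int_\beta^1\sigma(b)\,db,\qquad L=u(\beta_{\min}),\qquad \kappa=\max_{\beta_{\min}\le\beta\le1}\frac{|\sigma'(\beta)|}{\sigma(\beta)^2}.$$

Thus $L$ is the thermodynamic length [9], and $2\kappa$ is the largest absolute skewness of $V$. Our assumption is

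$$\kappa\to0\quad\text{and}\quad L\to\infty\qquad\text{as }d\to\infty.\tag{A}$$

For the iid targets $\prod_i f(x_i)$ of [1, 2] with $\beta_{\min}$ fixed, $\sigma=\sqrt d\,\eta(\beta)$, where $\eta^2(\beta)$ is the variance of $\log f$ under the normalized $f^\beta$. Hence $\kappa=O(d^{-1/2})$, $L$ is of order $\sqrt d$, and (A) holds. Assumption (A) itself requires no product structure.

Write $u_j=u(\beta_j)$ and let $I$ be a uniformly chosen rung. The ESJD per replica, at stationarity, is

$$ESJD=E\,(u_{s(I)}-u_I)^2 .$$

For iid targets this measures the squared jump in $\beta$ in units of $1/(d\eta^2(\beta))$.

We also consider the *round trip rate* $r$. This is the stationary probability that, in a given iteration, a given replica completes a passage from $\beta=1$ to $\beta=\beta_{\min}$. Only for statements about $r$, we assume *ideal local steps*, as in [4]: each local step draws $x$ afresh from $\Pi$.

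Finally, on a ladder with $u_j=j/M$, the half-normal swap of [1] can be carried out as follows. Draw $g=\lceil M|Z|\rceil$ with $Z\sim N(0,1)$, and draw an offset $o$ uniformly from $\{0,\dots,2g-1\}$. Apply (1) to each pair $(j,j+g)$ of rungs with $(j+o)\bmod 2g<g$. We call this the *blind rule*.

**Theorem 1** *Assume (A), and take $d$ large enough that $\kappa\le1$.*

*(a) Every exact swap rule, on every ladder, has $ESJD\le4(1+66\kappa)$.*

*(b) The reflection rule is exact. Take $u_j=j/M$, where $M=N/L$, and let $k\to\infty$ and $k/M\to0$. Then $ESJD\to4$ and the expected acceptance rate tends to 1. For any sequence of rungs $i$ with $\min(u_i,L-u_i)\to\infty$,*

$$u_{s(i)}-u_i\Rightarrow N(0,4).$$

*In particular, for iid targets and $\beta_i\to\beta\in(\beta_{\min},1)$, the scaled spacing $\sqrt d\,|\beta_{s(i)}-\beta_i|$ converges to the half-normal law $TN_{>0}(0,l^2)$ with $l=2/\eta(\beta)$.*

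*(c) Conversely, if any sequence of exact rules and ladders has $ESJD\to4$, then $u_{s(I)}-u_I\Rightarrow N(0,4)$. In particular, the expected fraction of replicas that move tends to 1.*

*(d) With ideal local steps, every exact rule on every ladder has $L^2r\le2(1+66\kappa)$. In the setting of (b), suppose also that $M/L\to0$. At each iteration use the blind rule with a fixed probability $\varepsilon\in(0,1)$, and the reflection rule otherwise. Then $\liminf L^2r\ge2(1-\varepsilon)$. Consequently $L^2r\to2$ if $\varepsilon\to0$ sufficiently slowly.*

The same rule is ESJD-optimal for every fixed target as the number of replicas grows, with no skewness condition.

**Theorem 2** *Fix the target, without assuming (A). Let $N\to\infty$, suppose that the empirical law of the $\beta_j$ converges weakly to some $\nu$, and let $k\to\infty$ with $k/N\to0$. Then the expected acceptance rate of the reflection rule tends to 1, and its ESJD converges to a limit $E_*$. Every sequence of exact rules on these ladders has $\limsup ESJD\le E_*$.*

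## 2 Proof of the main theorems

From now on $\beta$, $\sigma$ and the mean energy $m$ are regarded as functions of $u\in[0,L]$, and $p_u=\pi_{\beta(u)}$. As functions of $\beta$ we have $\psi'=-m$ and $\psi''=\sigma^2$, so

$$\frac{d\beta}{du}=-\frac1\sigma,\qquad \frac{dm}{du}=\sigma,\qquad\left|\frac{d\log\sigma}{du}\right|\le\kappa.\tag{2}$$

The logarithm of $p_u/p_w$ is an affine function of $V$, with $u$-derivative $(V-m(u))/\sigma(u)$. Its value at $V=m(w)$ is therefore $-D(w,u)$, where

$$D(w,u)=\int_w^u\int_w^y\frac{\sigma(v)}{\sigma(y)}\,dv\,dy.\tag{3}$$

With $t=|u-w|$ and $\kappa\le1$, (2) gives

$$\tfrac12t^2e^{-\kappa t}\le D(w,u)\le\tfrac12t^2e^{\kappa t},\qquad D(w,u)\ge\int_0^t(1-e^{-y})\,dy\ge t-1.\tag{4}$$

Let $\hat u(x)$ be the point of $[0,L]$ at which $m$ is closest to $V(x)$. It is a non-decreasing function of the energy, and $V=m(\hat u)$ whenever $0<\hat u<L$.

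**Lemma 1** *Let $x\sim p_u$ and $\kappa\le 1$.*

*(i) $P(|\hat u-u|\ge t)\le2e^{1-t}$ for all $t>0$.*

*(ii) $E(\hat u-u)^2\le1+66\kappa$.*

*(iii) Assume (A). If $u\to a$ and $L-u\to b$ in $[0,\infty]$, then $\hat u-u\Rightarrow\max(-a,\min(Z,b))$ with $Z\sim N(0,1)$, and second moments converge.*

*Proof.* (i) The event $\{\hat u\ge u+t\}$ is empty if $u+t>L$. Otherwise $V\ge m(u+t)$ on this event. Since $p_u/p_{u+t}$ decreases with $V$, it is at most $e^{-D(u+t,u)}\le e^{1-t}$ there. Integrating against $p_{u+t}$ bounds the upper tail, and the lower tail is handled in the same way.

(ii) Put $W=|\hat u-u|$. By (2),

$$|V-m(u)|\ge|m(\hat u)-m(u)|\ge\sigma(u)We^{-\kappa W}.$$

So $E\,W^2e^{-2\kappa W}\le1$, and hence $EW^2\le1+2\kappa EW^3$. By (i), $EW^3\le12e<33$.

(iii) One of $a,b$ is infinite. Suppose $b=\infty$, the other case being symmetric. Put $Z_d=(V-m(u))/\sigma(u)$ and $K(\theta)=\log Ee^{\theta Z_d}$. Then $K(0)=K'(0)=0$ and

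$$K''(\theta)=\sigma(u')^2/\sigma(u)^2,\qquad\text{where }\beta(u')=\beta(u)-\theta/\sigma(u).$$

For bounded $\theta\ge0$ and large $d$, (2) shows that $u'$ exists and lies in $[u,u+2\theta]$. Hence $K(\theta)\to\theta^2/2$ for every $\theta\ge0$.

The sequence $Z_d$ is tight. By uniform integrability, any limit law has moment generating function $e^{\theta^2/2}$ on $\theta\ge0$. Analytic continuation to $\mathrm{Re}\,\theta\ge0$ identifies it as $N(0,1)$.

Now $(m(\hat u)-m(u))/\sigma(u)$ is $Z_d$ clipped to an interval whose endpoints tend to $-a$ and $b$. By (2) and (i), it differs from $\hat u-u$ by $o(1)$ in probability. Second moments converge by (i). ∎

**Proof of (a) and (c).** Let $x'$ be the configuration after an exact swap step. For any bounded test function $\phi$,

$$\sum_j\phi(x_j,s(j),\xi')=\sum_j\phi(x'_j,j,\xi').$$

Taking expectations and using exactness, we get

$$(x_I,s(I),\xi')\overset{d}{=}(x_I,I,\xi).\tag{5}$$

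Put $A=\hat u(x_I)-u_I$ and $B=u_{s(I)}-\hat u(x_I)$. The jump is $A+B$, and $B$ has the law of $-A$ by (5). Therefore

$$ESJD+E(A-B)^2=4EA^2\le4(1+66\kappa),\tag{6}$$

which proves (a).

If $ESJD\to4$, then (6) forces $EA^2\to1$ and $E(A-B)^2\to0$. Fix $R$. By Lemma 1(iii), on rungs within distance $R$ of an end, $E(\hat u-u)^2$ is asymptotically at most $E\max(Z,-R)^2<1$. On all other rungs it is at most $1+66\kappa$. So the fraction of rungs within $R$ of an end tends to 0, for every $R$. Lemma 1(iii) now gives $A\Rightarrow N(0,1)$, and $A+B=2A-(A-B)\Rightarrow N(0,4)$. This proves (c).

**The blocks.** To break ties, attach independent uniform variables $\omega_j$ to the states and let them travel with the states. Order the points $z_j=(x_j,\omega_j)$ lexicographically by $(V(x_j),\omega_j)$.

Swapping two members of a block changes neither the set of points nor the set of rungs in that block. So the pairing is the same in all configurations obtained by swapping some of the pairs. On this set of configurations the target factorizes over the pairs, and the rule is a product of two-state Metropolis kernels. Hence the reflection rule is reversible, and so exact.

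Let $\mu$ be the sum of the laws of $z_0,\dots,z_N$, and put $S(z)=\mu\{z':z'\le z\}$. Because of the tie-breaking, $S$ maps $\mu$ to Lebesgue measure on $[0,N+1]$. In particular the $S(z_j)$ are almost surely distinct and give the same ordering as the $z_j$. The law of $z_j$ has density $q(j\mid V)$ with respect to $\mu$, where

$$q(j\mid v)=\frac{e^{-\beta_jv-\psi(\beta_j)}}{\sum_ne^{-\beta_nv-\psi(\beta_n)}}.$$

By the *window* of $z$ we mean the set $\{z':|S(z')-S(z)|\le2k\}$.

**Lemma 2** *Consider any sequence of targets and ladders with $k\to\infty$. Give the rungs real labels $t_j$, and condition on $z_i=z$, where $2k\le S(z)\le N+1-2k$. Suppose that $\sum_jq(j\mid V(z'))\,\delta_{t_j}$ converges weakly to a law $\gamma$, uniformly over $z'$ in the window of $z$. Then, with probability tending to 1, replica $i$ belongs to a complete block contained in this window. The empirical law of the labels in that block converges weakly to $\gamma$ in probability.*

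*Proof.* Let $J\subset[-2,2]$ be an interval, and let $t$ be $\infty$ or a continuity point of $\gamma$. Define

$$C(J,t)=\#\{j\ne i:\ (S(z_j)-S(z))/k\in J,\ t_j\le t\}.$$

This is a sum of independent indicators. Up to an error of at most 1, caused by omitting $j=i$, its mean is

$$\int\mathbf 1\{(S(z')-S(z))/k\in J\}\sum_{t_j\le t}q(j\mid V(z'))\,\mu(dz')=k|J|\,\gamma(-\infty,t]+o(k).$$

Its variance is at most $4k$. So $C(J,t)/k\to|J|\,\gamma(-\infty,t]$ in probability. By monotonicity in the endpoints of $J$, the convergence is uniform in $J$.

Take $t=\infty$. With probability tending to 1, the window holds at least $k$ replicas on each side of $z$, which proves the first claim. The other members of the block are then exactly those counted by $C(J^*,\infty)$, for some random interval $J^*$. Since $C(J^*,\infty)=k-1$, we have $|J^*|\to1$. The empirical distribution function of the block at $t$ is $C(J^*,t)/k+O(1/k)$, which tends to $\gamma(-\infty,t]$. ∎

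**Proof of (b).** Let $\min(u_i,L-u_i)\to\infty$. Condition on $z_i=z$, where $w=\hat u(z)$ satisfies $w-u_i\to a\in\mathbb R$. Use the labels $t_j=u_j-w$.

We first show that the window of $z$ is narrow. Fix $\delta>0$. At least $M$ rungs satisfy $|u_j-w|\le1$. By Lemma 1(iii), for large $d$ each of them gives probability at least $c(\delta)>0$ to both $\{w-\delta\le\hat u<w\}$ and $\{w<\hat u\le w+\delta\}$. These two sets therefore have $\mu$-mass at least $c(\delta)M>2k$. It follows that $2k\le S(z)\le N+1-2k$, and that $|\hat u(z')-w|\le\delta$ throughout the window. As $\delta$ is arbitrary,

$$\sup_{z'\text{ in the window}}|\hat u(z')-w|\to0.\tag{7}$$

For $z'$ in the window we have $V(z')=m(\hat u(z'))$. By (3), $q(j\mid V(z'))$ is then proportional to $e^{-D(\hat u(z'),u_j)}$. By (4) and (7), these weights are $e^{-t_j^2/2}+o(1)$ on bounded sets of labels, and are dominated by $e^{2-|t_j|}$. The labels form a grid of mesh $1/M\to0$ whose ends tend to $\pm\infty$. By convergence of Riemann sums, Lemma 2 applies with $\gamma=N(0,1)$.

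Since $t_i\to-a$, the rank of $i$ in its block is $k(\Phi(-a)+o(1))$ in probability. Its partner $j$ therefore has rank $k(\Phi(a)+o(1))$, so $t_j\to a$ and $u_j-u_i\to2a$. By (2) and (7),

$$|(\beta_i-\beta_j)(V(x_i)-V(x_j))|\le(1+o(1))\,|u_i-u_j|\,|\hat u(x_i)-\hat u(x_j)|\to0$$

in probability. So the swap is accepted with probability tending to 1.

This holds for every such sequence of conditioning values, and $\hat u(x_i)-u_i\Rightarrow N(0,1)$. Hence, unconditionally, the acceptance probability tends to 1 and

$$u_{s(i)}-u_i-2(\hat u(x_i)-u_i)\to0\ \text{ in probability},\qquad u_{s(i)}-u_i\Rightarrow N(0,4).\tag{8}$$

The sequence of rungs was arbitrary, so these limits are uniform over rungs at distance at least $\sqrt L/2$ from both ends. Such rungs are all but a vanishing fraction of the ladder. Thus the expected acceptance rate tends to 1, Fatou's lemma gives $\liminf ESJD\ge4$, and (a) gives $ESJD\to4$. The statement for iid targets follows from (8) and (2), since $\sigma=\sqrt d\,\eta$.

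**Proof of the upper bound in (d).** The argument is a sector-type estimate for a capacity, in the spirit of Gaudillière and Landim (2014) [10].

Let $I_n$ be the rung of a tagged replica after $n$ iterations. With ideal local steps, $Y_n=(I_n,\xi_n)$ is a Markov chain. It is stationary when $I_n$ is uniform and independent of $\xi_n\sim\rho$, and we take its two-sided stationary version. Let $H_n=1$ if the last end visited up to time $n$ was the hot end, and $H_n=0$ otherwise. Then $r=P(H_0=0,H_1=1)$.

Define $h(Y_0)=E(H_0\mid Y_0)$, so that $h$ is 0 at the cold end and 1 at the hot end. Let $F$ be any bounded function with the same boundary values. Since $H_n$ changes only at the ends, $r=E[(H_1-H_0)F(Y_1)]$. Using stationarity, the Markov property and stationarity again,

$$r=E[H_0(F(Y_0)-F(Y_1))]=E[h(Y_0)(F(Y_0)-F(Y_1))]=E[(h(Y_1)-h(Y_0))F(Y_1)].\tag{9}$$

Taking $F=h$ gives

$$2r=E(h(Y_1)-h(Y_0))^2.\tag{10}$$

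Let $X$ be the state of the tagged replica during the swap step from $Y_0$ to $Y_1$. By (5), $E[(h(Y_1)-h(Y_0))\hat u(X)]=0$. Take $F=u/L$ in (9), and apply Cauchy–Schwarz, (10), (5) and Lemma 1(ii):

$$Lr=E[(h(Y_1)-h(Y_0))(u_{I_1}-\hat u(X))]\le\sqrt{2r}\,\sqrt{1+66\kappa}.$$

Hence $L^2r\le2(1+66\kappa)$.

**Proof of the lower bound in (d).** Here there is no auxiliary variable, so $h$ is a vector with $h_0=0$ and $h_N=1$. Let $P_{ij}$ and $P'_{ij}$ be the probabilities that $s(i)=j$ under the reflection rule and the blind rule. Both matrices are symmetric, because $s$ is an involution. By (10),

$$2(N+1)r=(1-\varepsilon)\mathcal E+\varepsilon\mathcal E',\qquad \mathcal E=\sum_{i,j}P_{ij}(h_j-h_i)^2,\tag{11}$$

where $\mathcal E'$ is the same sum for $P'$. Below, $c$ and $C$ denote positive constants that do not depend on $d$.

We first use the blind rule to show that $h$ varies slowly. A pair with $1\le|i-j|\le4M$ is proposed by that rule with probability at least $c/M$. For such a pair, (2) gives $E|(\beta_i-\beta_j)(V(x_i)-V(x_j))|\le C$. By Jensen's inequality it is accepted with probability at least $e^{-C}$. So $P'_{ij}\ge c/M$. The upper bound on $r$ and (11) give $\mathcal E'\le CM/L$, and therefore

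$$\sum_{|i-j|\le4M}(h_j-h_i)^2\le CM^2/L.\tag{12}$$

Cut the ladder into consecutive cells of $\lceil M\rceil$ rungs, merging any remainder into the last cell. Let $\bar h$ be the cell average of $h$, and put $\chi=h-\bar h$. Let $\Delta_n$ be the increment of $\bar h$ from cell $n$ to cell $n+1$. Rungs in the same or adjacent cells are within $4M$ of each other, so (12) and Jensen's inequality give

$$\sum_i\chi_i^2\le CM/L,\qquad\sum_n\Delta_n^2\le C/L.\tag{13}$$

There are $O(L)$ cells, so $\sum_n|\Delta_n|\le C$. Since $M/L\to0$, we also have $\sum_n\Delta_n=1-\chi_N+\chi_0\to1$.

Now fix $R>0$. Put $\tau(y)=y\mathbf 1\{|y|\le R\}$, and let $v_R=E\,\tau(G)^2$ with $G\sim N(0,4)$. For a vector $F$ define

$$T(F)=\sum_{i,j}P_{ij}\,\tau(u_j-u_i)(F_j-F_i).$$

We claim that $T(h)=M(v_R+o(1))$.

Since $P$ is symmetric and $\tau$ is odd, $T(\chi)=-2\sum_i\chi_ib_i$, where $b_i=E\,\tau(u_{s(i)}-u_i)$. The $b_i$ are bounded, and the uniform form of (8) gives $\sum_ib_i^2=o(N)$. By (13) and $N=ML$, it follows that $T(\chi)=o(M)$.

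Next, let $j_n$ be the last rung of cell $n$. Then $T(\bar h)=\sum_n\Delta_n\Psi_n$, where

$$\Psi_n=2\sum_{i\le j_n<j}P_{ij}\,\tau(u_j-u_i).$$

We always have $0\le\Psi_n\le2R(RM+1)$. Uniformly over cuts at distance at least $\sqrt L$ from both ends, (8) gives

$$\frac{\Psi_n}M\to2\int_0^RE[G;\ y<G\le R]\,dy=v_R.$$

The remaining $O(\sqrt L)$ cuts have $\sum|\Delta_n|=O(L^{-1/4})$ by (13). Hence $T(\bar h)=M(v_R+o(1))$, and the claim follows.

By Cauchy–Schwarz and (8),

$$T(h)^2\le\mathcal E\sum_{i,j}P_{ij}\,\tau(u_j-u_i)^2=\mathcal E\,(N+1)(v_R+o(1)).$$

Thus $\mathcal E\ge(v_R+o(1))M/L$, and (11) gives $\liminf L^2r\ge(1-\varepsilon)v_R/2$. As $R\to\infty$, $v_R\to4$. A diagonal argument gives the last assertion of (d), and Theorem 1 is proved. ∎

**Proof of Theorem 2.** For a law $\gamma$ on $[0,L]$ with quantile function $\gamma^{-1}$, put

$$\Gamma(\gamma)=\int_0^1\left(\gamma^{-1}(t)-\gamma^{-1}(1-t)\right)^2dt.$$

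This functional is bounded and continuous under weak convergence. By the Fréchet–Hoeffding bound [11], it is the maximum of $E(U-U')^2$ over pairs $U,U'$ that both have law $\gamma$.

Let $\gamma_{N,v}=\sum_jq(j\mid v)\delta_{u_j}$. Let $\gamma_v$ be the law of $u(\beta)$ when $\beta$ has law proportional to $e^{-\beta v-\psi(\beta)}\nu(d\beta)$. Then $\gamma_{N,v_N}\to\gamma_v$ whenever $v_N\to v$. Also $V(x_I)\Rightarrow V_\infty$, the energy under the mixture $\int\pi_\beta\,\nu(d\beta)$.

Given $x_I$, both $u_I$ and $u_{s(I)}$ have law $\gamma_{N,V(x_I)}$, by (5). So every exact rule satisfies

$$ESJD\le E\,\Gamma(\gamma_{N,V(x_I)})\to E\,\Gamma(\gamma_{V_\infty})=:E_*.$$

For the reflection rule, note that $S(z_I)/(N+1)$ is uniform on $[0,1]$. Let $y\in(0,1)$ be a continuity point of the quantile function of $V_\infty$, and let $v$ be its value there. Condition on $(I,z_I)$ with $S(z_I)=(N+1)y$. For each $\delta>0$, weak convergence gives

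$$\limsup P(V(x_I)\le v-\delta)<y<\liminf P(V(x_I)<v+\delta).$$

Since $k/N\to0$, all energies in the window of $z_I$ tend uniformly to $v$. Lemma 2 therefore applies with $t_j=u_j$ and $\gamma=\gamma_v$. It follows that the swap is accepted with probability tending to 1, and that the empirical law $\hat\gamma$ of the block tends to $\gamma_v$.

The mean squared proposed jump within a complete block is exactly $\Gamma(\hat\gamma)$. Jumps are bounded by $L$, so integrating over $y$ gives $ESJD\to E_*$. ∎

We close by comparing the constants for iid targets. A swap over a distance $\ell$ in $u$, proposed without reference to the states, has limiting acceptance rate $\alpha=2\Phi(-\ell/\sqrt2)$ and limiting ESJD $\ell^2\alpha$ [2]. Averaging over the half-normal spacing of [1] gives

$$\frac{4c^2}{\pi}\left(\arctan\frac1c-\frac c{1+c^2}\right),\qquad c=\frac{l\eta(\beta)}{\sqrt2}.$$

The maximum is 0.372, at $l=1.715/\eta(\beta)$. The value $2.426/\eta(\beta)$ printed in [1] is too large by a factor $\sqrt2$, which does not affect the rate 0.439. By Theorem 1 of [3], the limit of $L^2r$ is $\ell^2\alpha/2$ for reversible neighbour swaps and $\ell^2\alpha/(2(1-\alpha))$ for the even–odd scheme.

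| Rule, optimally tuned | Acceptance rate | ESJD | $L^2r$ |
|---|---|---|---|
| $RMC^3$, $RTMC^3$ [1] | 0.439 | 0.372 | not given |
| $MC^3$ [2] | 0.234 | 0.663 | 0.331 |
| Even–odd [3, 4], tuned for $r$ | 0.387 | 0.579 | 0.472 |
| Reflection (mixed as in (d) for $r$) | 1 | 4 | 2 |

All entries are per replica and per iteration, so the cost of the denser ladder is accounted for. With ideal local steps, one ladder run as in (d) makes asymptotically about 4.2 times as many round trips as the same replicas divided among optimally tuned even–odd ladders. By (d), no exact rule does better. The half-normal spacing of [1] thus turns out to be the optimal one, provided that it is determined by the energies as in (8).

These are limit statements, and we give no rate of convergence for the reflection rule. The density $M$ may grow arbitrarily slowly in (b), but it must grow: jumps on an equally spaced ladder lie in $\mathbb Z/M$, so (c) rules out bounded $M$. The round trip results rely on ideal local steps, and they do not by themselves bound the mixing time between modes.
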